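\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\nph}{\textsf{NP}-hard}
\newcommand{\wah}{\textsf{W[1]}-hard}
\newcommand{\wbh}{\textsf{W[2]}-hard}
\newcommand{\seq}{\ensuremath{\mathrm{seq}_\omega}}

\begin{document}

\title{Simpler Proofs for the Complexity of Controlling\\
Approval-Based Multiwinner Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang (2023) classified the complexity of constructive control for sequential
Thiele rules, and of destructive control for these and other approval-based
multiwinner rules. We give a shorter, self-contained proof of this
classification. Its first theorem says that, for every fixed committee size,
constructive control by adding voters is {\wah} in the number of added votes,
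provided that the first increment of the Thiele function~$\omega$ exceeds all
later ones. Our proof takes a few lines, assumes only $\omega(1)>0$, and gives
\textsf{W[2]}-hardness. For sequential rules with $\omega(2)<2\omega(1)$, we
derive the hardness of all four types of candidate control from a single
election, in which the rule computes a greedy independent set.
\end{abstract}

\section{Introduction}
The chair of an election may try to get candidates into a committee, or keep
them out, by adding or deleting a few voters or candidates. Yang~\cite{Y23}
studied how hard these eight tasks are for approval-based multiwinner voting
(ABMV) rules. The main result of that work is the classification in its
Table~1, which is stated as nineteen theorems. The first of them says the
following. If $\omega(i+1)-\omega(i)<\omega(1)$ for all $i\ge1$, then
constructive control by adding voters for the sequential $\omega$-Thiele rule
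is {\wah} in the number of added votes, for every fixed committee size and with
one distinguished candidate.

The longest arguments in~\cite{Y23} concern sequential rules, where every
elected candidate changes the marginal scores of the others. We choose elections
in which these changes either do not matter or obey a one-line formula. Since
no single theorem of~\cite{Y23} is labelled as the main one, we begin with the
theorem above and then prove the other eighteen, keeping all their restrictions.
Table~\ref{tab} gives the correspondence.

\begin{table}[ht]
\caption{The results proved here and their counterparts in~\cite{Y23}. The
symbols $m,n,k,\ell$ stand for the number of candidates, the number of votes,
the committee size, and the budget. All hardness results except
Theorem~\ref{t:dcdv-seq} use one distinguished candidate. Further restrictions
appear in the theorems.}
\label{tab}
\centering\footnotesize\medskip
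\begin{tabular}{lllll}\toprule
Problem & Rules & Result & Theorem & In \cite{Y23}\\ \midrule
CCAV & \seq, $\omega(1)>0$ & {\wbh} in $\ell$, any fixed $k$ & \ref{t:ccav} & 1\\
CCDV & \seq, $\omega(1)>0$ & {\nph}, any fixed $k$ & \ref{t:ccdv} & 2\\
CCAC & \seq, $\omega(2)<2\omega(1)$ & {\wbh} in $k+\ell$ & \ref{t:ccc} & 3\\
CCDC & \seq, $\omega(2)<2\omega(1)$ & {\wbh} in $k$ & \ref{t:ccc} & 4\\ \midrule
DCAV & \seq, $\omega$ strictly increasing & {\wbh} in $\ell$ & \ref{t:dcav-eff} & 8\\
DCAV & \seq, $0<\omega(2)\le2\omega(1)$ & {\wah} in $k+\ell$ & \ref{t:dcav-seq} & 9\\
DCDV & \seq, $\omega(1)>0$ & {\wbh} in $\ell$ & \ref{t:dcdv-seq} & 14\\
DCAC & \seq, $\omega(2)<2\omega(1)$ & {\wah} in $k+\ell$ & \ref{t:dcac-seq} & 16\\
DCDC & \seq, $\omega(2)<2\omega(1)$ & {\wah} in $m-\ell$ & \ref{t:dcdc-seq} & 19\\ \midrule
all destructive & ABCCV, PAV & {\wah} in $k$, with $\ell=0$ & \ref{t:pav} & 5\\
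all destructive & MAV & {\wbh} in $k$, with $\ell=0$ & \ref{t:mav} & 6\\
DCAV & $\alpha$-efficient and neutral & {\wbh} in $\ell$ & \ref{t:dcav-eff} & 7\\
DCAV & AV-uniform & {\wah} in $k+\ell$ & \ref{t:dcav-av} & 10\\
DCDV & AV-uniform & {\wbh} in $n-\ell$ & \ref{t:dcdv-av} & 11\\
DCDV & AV-uniform & {\wah} in $k+\ell$ & \ref{t:dcdv-av} & 12\\
DCDV & AV & {\nph}, with $m-k=1$ & \ref{t:dcdv-av} & 13\\
DCAC & SAV, NSAV & {\nph}, with $k=1$ & \ref{t:dcac-sav} & 15, Cor.~1\\
DCDC & Chernoff & immune & \ref{t:chernoff} & 17\\
DCDC & SAV, NSAV & {\wbh} in $\ell$ & \ref{t:dcdc-sav} & 18\\ \bottomrule
\end{tabular}
\end{table}

\subsection{Related Works and Our Main Contributions}
Constructive control goes back to Bartholdi, Tovey, and Trick~\cite{BTT}, and
destructive control to Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR}. Liu et
al.~\cite{Liu} proved parameterized hardness of constructive voter control for
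single-winner approval voting. Multiwinner control was studied by Meir et
al.~\cite{Meir} and Yang~\cite{Y19}.

Erd\'elyi and Fellows~\cite[Theorem~3.3]{EF} encoded domination by votes that
approve complements of neighborhoods. Bui et al.~\cite[Theorem~3.4]{Bui} used
such votes for single-winner approval voting, and their election is the case
$k=1$ of the one in our Theorem~\ref{t:ccav}. For sequential rules and arbitrary
fixed~$k$, the only earlier proof we know is Yang's, which also uses groups
of~$k$ rivals.

Aziz et al.~\cite{Aziz} used the edges of a graph as votes to show that
proportional approval voting is hard. Independent sets have since appeared in
several reductions for sequential rules~\cite{Y23,JF,Zech}. Fitzsimmons, Hassan,
and Hemaspaandra~\cite{FHH} simulate the greedy independent set algorithm by
committee rules in order to prove \textsf{P}-hardness. Our Lemma~\ref{l:greedy}
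is a simulation of this kind, carried out in essentially the election
of~\cite[Theorem~9]{Y23}.

The simplifications are the following.
\begin{enumerate}
\item[(1)] For constructive control by adding voters, every unsuccessful choice
of the chair leaves~$k$ rivals with exactly the same supporters as the
distinguished candidate. This removes the registered votes, the claim that the
whole budget is spent, and all estimates of marginal scores.
\item[(2)] For constructive control by deleting voters, the standard device of
taking disjoint copies replaces the triangle gadgets and the case analysis of
deletions inside them.
\item[(3)] One lemma handles all four candidate control problems for sequential
rules, as well as one case of destructive control by adding voters.
\end{enumerate}
For the nonsequential rules the gain is smaller.
Theorems~\ref{t:pav}--\ref{t:dcav-av}, \ref{t:dcdv-av}, \ref{t:dcac-sav},
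\ref{t:chernoff}, and~\ref{t:dcdc-sav} use Yang's ideas and constructions,
merged or trimmed. Theorems~\ref{t:dcac-seq} and~\ref{t:dcdc-seq} are graph
versions of Yang's set packing reductions. No result about elections is used
without proof.

\section{Preliminaries}
We write $[i]=\{1,\dots,i\}$. In a graph, $\Gamma(u)$ is the set of neighbors
of~$u$, and $\Gamma(S)=\bigcup_{u\in S}\Gamma(u)$.

\subsection{Approval-Based Multiwinner Voting}
An election has a set~$C$ of~$m$ candidates and a multiset~$V$ of~$n$ votes,
each a subset of~$C$. Restricting it to $C'\subseteq C$ intersects every vote
with~$C'$. Given $k\le m$, a rule returns a nonempty family of $k$-subsets
of~$C$, the winning committees. A candidate \emph{loses} if it is in none of
them. To \emph{pad} a vote is to enlarge it by new candidates that no other vote
approves.

Let $\omega:\mathbb N\to\mathbb R$ be nondecreasing with $\omega(0)=0$. Note that
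$\omega(2)<2\omega(1)$ implies $\omega(1)>0$.

\begin{description}
\item[Additive rules] A vote~$v$ gives each of its members one point under AV,
and $1/|v|$ points under SAV and NSAV. Under NSAV it also takes $1/(m-|v|)$
points from each nonmember. The committees with the largest total win. Say
that~$c$ \emph{beats}~$p$ if~$c$ has strictly more points. Then~$p$ loses if and
only if at least~$k$ candidates beat it.
\item[Thiele rules] The committees~$w$ maximizing
$\sum_{v\in V}\omega(|v\cap w|)$ win. ABCCV has $\omega(i)=\min\{i,1\}$, and PAV
has $\omega(i)=\sum_{j=1}^i1/j$.
\item[MAV] The committees~$w$ minimizing the largest distance
$|v|+|w|-2|v\cap w|$ to a vote~$v$ win.
\item[Sequential Thiele rules] Starting from $w=\emptyset$, the rule {\seq}
repeatedly adds to~$w$ a candidate $c\notin w$ of largest \emph{margin}
\[
\sum_{v\in V:\,c\in v}\bigl(\omega(|v\cap w|+1)-\omega(|v\cap w|)\bigr).
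\]
Ties go to the earliest candidate in a linear order which, as in~\cite{Y23}, is
specified by the reduction. We let the process run until it has picked every
candidate. The first~$k$ candidates picked \emph{win}.
\end{description}

\subsection{Some Axiomatic Properties of ABMV Rules}
A rule is \emph{$\alpha$-efficient} if all unapproved candidates lose whenever at
least~$k$ candidates have an approval. It is \emph{neutral} if it commutes with
permutations of the candidates. It is \emph{AV-uniform} if it agrees with AV
whenever all votes have the same size. It has the \emph{Chernoff property} if,
for every winning committee~$w$ and every $C'\subseteq C$ with $|C'|\ge k$, some
winning committee of the restriction to~$C'$ contains $w\cap C'$. AV has all
four properties, and SAV and NSAV have the first three.

\subsection{Problem Formulations}
An instance specifies an election, a committee size~$k$, a nonempty set~$J$ of
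distinguished candidates, and a budget~$\ell$. In constructive control (CC), the
goal is that every winning committee contains~$J$. In destructive control (DC),
the goal is that all members of~$J$ lose. The last two letters of a problem's
name give the permitted action: adding at most~$\ell$ votes from a given pool of
unregistered votes (AV), deleting at most~$\ell$ votes (DV), adding at
most~$\ell$ unregistered candidates (AC), or deleting at most~$\ell$ candidates
outside~$J$ (DC). At least~$k$ candidates must be present both before and after
the action. Unless stated otherwise, our reductions take $J=\{p\}$.

\textsc{Nonwinning Testing} asks whether a given candidate loses. It is the case
$\ell=0$, $|J|=1$ of each destructive problem.

\subsection{Useful Hardness Problems}
In \textsc{Red-Blue Dominating Set} (RBDS), we are given a bipartite graph with
parts~$R$ (red) and~$B$ (blue) and an integer $1\le\kappa\le|B|$. The question is
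whether some $S\subseteq B$ of size at most~$\kappa$ (equivalently,
exactly~$\kappa$) \emph{dominates}~$R$, that is, has $\Gamma(S)=R$. The
\emph{incidence graph} of a graph has its edges as red vertices and its vertices
as blue ones. We use the following facts.
\begin{itemize}
\item RBDS is {\wbh} in~$\kappa$, and \textsc{Independent Set} and
\textsc{Clique} are {\wah} in the solution size~$\kappa$~\cite{DF}. All three
are {\nph}.
\item \textsc{Vertex Cover} is {\nph} on graphs of maximum degree
three~\cite{GJS}. Equivalently, \textsc{Independent Set} is {\nph} on these
graphs, and RBDS is {\nph} on their incidence graphs.
\item RBDS is {\nph} on $3$-regular graphs with $|R|=3\kappa$. This is
\textsc{Restricted Exact Cover by Three Sets} (RX3C)~\cite{Gon}.
\item \textsc{Partial Vertex Cover}, which asks whether at most~$\kappa$
vertices can cover at least~$t$ edges, is {\nph} and {\wah}
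in~$\kappa$~\cite{GNW}.
\end{itemize}
Our reductions take polynomial time, so each also proves \textsf{NP}-hardness.

In RBDS we assume that no red vertex is isolated and that $\kappa<|R|$, since
other instances are trivial. When needed, we give all red vertices the same
degree by attaching new blue leaves; a leaf in a solution can be exchanged for
an original neighbor. In \textsc{Clique} we assume $\kappa\ge3$ and minimum
degree at least~$\kappa$. Indeed, a vertex of smaller degree can be removed after
checking whether its closed neighborhood is a $\kappa$-clique. There are then
more than $\binom\kappa2$ edges.

\begin{observation}\label{o:clique}
Let $F$ be a set of at most $\binom\kappa2$ edges. There are~$\kappa$ vertices
each incident to at least $\kappa-1$ edges of~$F$ if and only if~$F$ is the edge
set of a $\kappa$-clique.
\end{observation}
\begin{proof}
Such vertices account for at least $\kappa(\kappa-1)\ge2|F|$ edge ends. Hence
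$|F|=\binom\kappa2$ and every edge of~$F$ joins two of them. The converse is
clear.
\end{proof}

\section{Constructive Control for Sequential Rules}
We start with adding voters. The hypothesis of~\cite[Theorem~1]{Y23} gives
$\omega(1)>\omega(2)-\omega(1)\ge0$, so that theorem is contained in the
following one.

\begin{theorem}\label{t:ccav}
Let $\omega(1)>0$. For every fixed $k\ge1$, CCAV for {\seq} is {\wbh} in~$\ell$,
even with one distinguished candidate and no registered votes.
\end{theorem}
\begin{proof}
Given an instance of RBDS, let $C=(R\times[k])\cup\{p\}$, with~$p$ last in the
tie-breaking order. For each $b\in B$, create the unregistered vote
\[
C\setminus(\Gamma(b)\times[k]).
\]
Let $\ell=\kappa$. We show that $S\subseteq B$ dominates~$R$ if and only if
adding the votes of~$S$ makes~$p$ win.

$(\Rightarrow)$ Every added vote approves~$p$, and every other candidate is
missing from some added vote. As $\omega(1)>0$, the rule picks~$p$ first.

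$(\Leftarrow)$ If $r\in R$ is not dominated, then $(r,1),\dots,(r,k)$ are
approved by exactly the same votes as~$p$. Each has the same margin as~$p$ for as
long as both are unpicked, and precedes~$p$ in the order. So all~$k$ of them are
picked before~$p$, and~$p$ loses.
\end{proof}

For deleting voters, the candidates picked before~$p$ affect only a few votes.
Taking enough copies of the instance absorbs this error.

\begin{theorem}\label{t:ccdv}
Let $\omega(1)>0$. For every fixed $k\ge1$, CCDV for {\seq} is {\nph}, even if
$|J|=1$, all votes have size at most three, and every candidate has at most two
approvals. Without the last two restrictions, it is {\wbh} in~$\ell$ for $k=1$.
\end{theorem}
\begin{proof}
Take an RBDS instance in which all red vertices have degree~$d$, and form
$t=d(k-1)+1$ disjoint copies of its graph. The candidates are the red vertices of
all copies and~$p$, which is last in the order. There are~$d$ votes~$\{p\}$ and
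one vote~$\Gamma(b)$ for each blue vertex~$b$. Let $\ell=t\kappa$.

$(\Rightarrow)$ Delete the votes of a solution in every copy. Each red candidate
now has fewer than~$d$ approvals, so~$p$ is picked first.

$(\Leftarrow)$ Suppose that~$p$ wins after at most~$\ell$ deletions, and let~$w$
be the set picked before~$p$. Let~$S$ consist of the blue vertices whose votes
were deleted or meet~$w$. Then $|S|\le t\kappa+d(k-1)<t(\kappa+1)$. A red vertex
with no neighbor in~$S$ would lie outside~$w$ and have margin $d\omega(1)$, so it
would be preferred to~$p$. Thus~$S$ dominates the red vertices of every copy, and
some copy contains at most~$\kappa$ vertices of~$S$.

Incidence graphs of graphs of maximum degree three have $d=2$ and give the first
claim. For $k=1$ we have $\ell=\kappa$, which gives the second.
\end{proof}

We now define the election used for candidate control. Let $G=(N,A)$ be a graph
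with ordered vertices, and let~$d$ be a positive integer no smaller than its
maximum degree. The election $E(G,d)$ has candidates $N\cup\{p\}$, with~$p$ last
in the order. Every edge is a vote, and singleton votes are added until every
candidate, including~$p$, has exactly~$d$ approvals. We write $E(G)$ when~$d$ is
as small as possible.

For $S\subseteq N$, let $I(S)$ be the independent set obtained by scanning~$S$ in
order and keeping each vertex that has no previously kept neighbor.

\begin{lemma}\label{l:greedy}
Let $\omega(2)<2\omega(1)$. In $E(G,d)$ restricted to $S\cup\{p\}$, the
candidates that {\seq} picks before~$p$ are exactly those of~$I(S)$. In
particular, $p$ wins if and only if $|I(S)|<k$.
\end{lemma}
\begin{proof}
When the set picked so far is $w\subseteq S$, the margin of~$p$ is $d\omega(1)$,
and that of $u\in S\setminus w$ is
\[
d\omega(1)-\bigl(2\omega(1)-\omega(2)\bigr)\,|\Gamma(u)\cap w|.
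\]
So the rule picks the first vertex of $S\setminus w$ with no neighbor in~$w$, and
picks~$p$ if there is none.
\end{proof}

\begin{theorem}\label{t:ccc}
Let $\omega(2)<2\omega(1)$. For {\seq}, CCAC is {\wbh} in $k+\ell$ and CCDC is
{\wbh} in~$k$, even if $|J|=1$ and all votes have size at most two. Both remain
{\nph} if, in addition, every candidate has at most three approvals.\footnote{The
bound of three is also stated in~\cite[Theorem~4]{Y23}, although the construction
there gives each set candidate four approvals.}
\end{theorem}
\begin{proof}
Given an RBDS instance $(G,\kappa)$, take $E(G)$ with blue vertices ordered before
red ones, and let $k=\kappa+1$. For $S\subseteq B$ we have
$I(S\cup R)=S\cup(R\setminus\Gamma(S))$. By Lemma~\ref{l:greedy}, $p$ wins among
$S\cup R\cup\{p\}$ if and only if
\begin{equation}\label{e:dom}
|S|+|R\setminus\Gamma(S)|\le\kappa.
\end{equation}
A dominating set of size~$\kappa$ satisfies~\eqref{e:dom}. Conversely, any~$S$
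satisfying~\eqref{e:dom} becomes an RBDS solution once we add a neighbor of each
undominated red vertex.

For CCAC, make~$B$ unregistered and let $\ell=\kappa$. For CCDC, let
$\ell=|B|-\kappa$. All surviving blue vertices are picked before~$p$, so a
successful deletion spends its whole budget on~$B$ and leaves~$R$ intact. In both
problems, therefore, the chair can reach every $\kappa$-set $S\subseteq B$, and
every successful action yields a set satisfying~\eqref{e:dom}. For the last
claim, let~$G$ be the incidence graph of a graph of maximum degree three.
\end{proof}

\section{Destructive Control}
For ABCCV, PAV, and MAV, all four destructive problems are hard already at
$\ell=0$.

\begin{theorem}\label{t:pav}
For ABCCV and PAV, \textsc{Nonwinning Testing} is {\wah} in~$k$, even if all votes
have size at most two.
\end{theorem}
\begin{proof}
Given an \textsc{Independent Set} instance $(G,\kappa)$, double every vote of
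$E(G,d)$, remove one vote~$\{p\}$, and let $k=\kappa$. A committee scores $2dk$,
minus one if it contains~$p$, minus a penalty for each edge inside it. The penalty
is two for ABCCV and one for PAV. If there is an independent $k$-set, it outscores
every committee containing~$p$, so~$p$ loses. Otherwise, a winning committee
without~$p$ contains an edge, and replacing one endpoint by~$p$ does not lower its
score.
\end{proof}

\begin{theorem}\label{t:mav}
For MAV, \textsc{Nonwinning Testing} is {\wbh} in~$k$.
\end{theorem}
\begin{proof}
Given an RBDS instance, start with candidates $B\cup\{p\}$ and let $k=\kappa$.
For each $r\in R$, pad $\Gamma(r)$ to a vote~$v_r$ of size~$|B|$. Pad~$B$ to a
vote~$v$ of size $|B|+2k-2$. With $L=|B|+k$, the distances from a committee~$w$
to~$v_r$ and to~$v$ are
\[
L-2|w\cap v_r|\qquad\text{and}\qquad L-2+2|w\setminus v|.
\]
So all distances are below~$L$ exactly when $w\subseteq v$ and~$w$ meets
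every~$v_r$. As $v\cap v_r=\Gamma(r)$, such a committee exists exactly when the
RBDS instance has a solution. In that case~$p$ loses, because $p\notin v$.
Otherwise~$p$ and any $k-1$ blue vertices attain the optimum~$L$.
\end{proof}

\subsection{Adding Voters}

\begin{theorem}\label{t:dcav-eff}
Consider a rule that is $\alpha$-efficient and neutral, or a rule {\seq}
with~$\omega$ strictly increasing. With $|J|=1$ and no registered votes, DCAV is
{\wbh} in~$\ell$ for every fixed $m-k\ge1$. With $|J|=1$ and no registered votes,
it is also {\wah} in~$\ell$ when every candidate occurs in at most two votes.
\end{theorem}
\begin{proof}
Given a bipartite graph with parts $R,B$ and integers~$\kappa$ and
$1\le t\le|R|$, take candidates $R\cup\{p\}$ with~$p$ first in the order. The
unregistered votes are $\Gamma(b)$ for $b\in B$. Let $k=t$ and $\ell=\kappa$, and
add the votes of $S\subseteq B$.

If $|\Gamma(S)|\ge k$, then~$p$ loses, by $\alpha$-efficiency or because approved
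candidates always have positive margin. If $|\Gamma(S)|<k$, a winning committee
contains an unapproved candidate. Then some winning committee contains~$p$, by
neutrality or by the tie-breaking order.

The case $t=|R|$ is RBDS and has $m-k=1$. Extra unapproved candidates give larger
values of $m-k$ without affecting the argument. The case of incidence graphs is
\textsc{Partial Vertex Cover}.
\end{proof}

\begin{theorem}\label{t:dcav-av}
For every AV-uniform rule, DCAV is {\wah} in the sum of~$k$, $\ell$, and the
number of registered votes, even if $|J|=1$ and all votes have size two.
\end{theorem}
\begin{proof}
Given a \textsc{Clique} instance $((N,A),\kappa)$, take candidates
$N\cup\{p,p'\}$ and $\kappa-2$ registered votes $\{p,p'\}$. The edges are the
unregistered votes. Let $k=\kappa$ and $\ell=\binom\kappa2$. The rule agrees with
AV here, and the candidates that beat~$p$ are the vertices incident to at least
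$\kappa-1$ added edges. Apply Observation~\ref{o:clique}.
\end{proof}

\begin{theorem}\label{t:dcav-seq}
Let $\omega(1)>0$ and $\omega(2)\le2\omega(1)$. Then DCAV for {\seq} is {\wah} in
$k+\ell$, even if $|J|=1$ and all votes have size at most two.
\end{theorem}
\begin{proof}
If $\omega(2)=2\omega(1)$, use the preceding reduction with~$p$ first in the
order. Every margin is $\omega(1)$ times the number of approvals, so again~$p$
loses exactly when at least~$k$ candidates have more approvals.

If $\omega(2)<2\omega(1)$, take an \textsc{Independent Set} instance $(G,\kappa)$
and the election $E(G,d)$ with~$d$ one more than the maximum degree. Make one
singleton vote of each vertex unregistered, and let $k=\ell=\kappa$. After the
votes of $S\subseteq N$ are added, a vertex outside~$S$ has margin at most
$(d-1)\omega(1)$ and cannot be picked before~$p$. Until~$p$ is picked, the rule
therefore runs as in Lemma~\ref{l:greedy}. So~$p$ loses if and only if
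$|I(S)|\ge\kappa$. For $|S|\le\kappa$, this says that~$S$ is an independent
$\kappa$-set.
\end{proof}

\subsection{Deleting Voters}

\begin{theorem}\label{t:dcdv-av}
For every AV-uniform rule, DCDV with $|J|=1$ is (a)~{\wbh} in $n-\ell$ and
(b)~{\wah} in $k+\ell$. For AV, it is {\nph} even if $|J|=m-k=1$.
\end{theorem}
\begin{proof}
We construct AV instances in which~$p$ has more than~$\ell$ approvals. Padding
all votes to a common size then gives the same answer under every AV-uniform
rule, because a candidate with at most one approval never beats~$p$.

(a) Given an RBDS instance, take candidates $R\cup\{p\}$, $\kappa$ votes~$R$, and
a vote $\Gamma(b)\cup\{p\}$ for each $b\in B$. Let $k=|R|$ and $\ell=|B|-\kappa$.
Then $n-\ell=2\kappa$, and $m-k=1$ before padding. If we delete the votes of the
blue vertices outside a dominating $\kappa$-set, every red candidate beats~$p$.
Conversely, suppose that~$p$ loses, and let~$S$ be the set of blue vertices whose
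votes survive, so $|S|\ge\kappa$. Every $r\in R$ beats~$p$, which gives
$|S\setminus\Gamma(r)|<\kappa$. Hence any $\kappa$-subset of~$S$ dominates~$R$.

(b) Given a \textsc{Clique} instance $((N,A),\kappa)$, let $C=N\cup\{p\}$. Create
a vote $C\setminus e$ for each edge~$e$, and $|\Gamma(u)|-\kappa+2$ votes~$\{u\}$
for each vertex~$u$. Let $k=\kappa$ and $\ell=\binom\kappa2<|A|$. Every vertex
trails~$p$ by $\kappa-2$ approvals, and deleting singleton votes does not help the
chair. After the votes of $F\subseteq A$ are deleted, a vertex beats~$p$ exactly
when it is incident to at least $\kappa-1$ edges of~$F$. Apply
Observation~\ref{o:clique}.
\end{proof}

\begin{theorem}\label{t:dcdv-seq}
Let $\omega(1)>0$. Then DCDV for {\seq}, with no restriction on~$|J|$, is {\wbh}
in~$\ell$, even if $k=1$.
\end{theorem}
\begin{proof}
For $k=1$, all members of $J=C\setminus\{p\}$ lose exactly when~$p$ wins. Apply
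Theorem~\ref{t:ccdv}.
\end{proof}

\subsection{Adding Candidates}
For AV, DCAC takes polynomial time~\cite{Meir}. Scores do not depend on which
candidates are present, so it is optimal to add as many candidates as possible
that beat all of~$J$.

For SAV and NSAV, suppose that~$m$ candidates are present and no vote approves
all of them. Up to an additive term common to all candidates, the score of~$c$ is
\begin{equation}\label{e:sav}
\sum_{v\in V:\,c\in v}f(|v|),\qquad\text{where}\quad
f(s)=\begin{cases}1/s&\text{for SAV,}\\ 1/s+1/(m-s)&\text{for NSAV.}\end{cases}
\end{equation}

\begin{theorem}\label{t:dcac-sav}
For SAV and NSAV, DCAC is {\nph}, even if $k=|J|=1$.
\end{theorem}
\begin{proof}
Given an RX3C instance, take candidates $B\cup\{p,q\}$ and a vote
$\Gamma(r)\cup\{p\}$ for each $r\in R$. Add $3\kappa$ votes~$\{q\}$ padded to
size two and one vote~$\{q\}$ padded to size four. Only~$B$ is unregistered,
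$k=1$, and $\ell=\kappa$. The supporters of any candidate either all approve~$p$
or all approve~$q$, so~$p$ loses exactly when~$q$ beats it.

The SAV score of~$q$ is $3\kappa/2+1/4$. After $S\subseteq B$ with
$|S|\le\kappa$ is added, that of~$p$ is $\sum_{r\in R}1/(1+x_r)$, where
$x_r=|S\cap\Gamma(r)|$ and $\sum_rx_r\le3\kappa=|R|$. If~$S$ dominates~$R$, then
all~$x_r$ equal one and~$p$ scores $3\kappa/2$. Otherwise some~$x_r$ is zero. The
inequality $1/(1+x)\ge2/3-x/6$ holds for $x\in\{0,1,2,3\}$, with slack $1/3$ at
zero. Summing it shows that~$p$ then scores at least $3\kappa/2+1/3$. So~$q$
beats~$p$ exactly when~$S$ dominates~$R$.

The two scores always differ by at least $1/12$. For NSAV, register $12n+5$
further unapproved candidates. The extra terms in~\eqref{e:sav} then give each
candidate between zero and $n/(m-4)<1/12$, so the comparison is unchanged.
\end{proof}

\begin{theorem}\label{t:dcac-seq}
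Let $\omega(2)<2\omega(1)$. Then DCAC for {\seq} is {\wah} in $k+\ell$, even if
$|J|=1$ and all votes have size at most two.
\end{theorem}
\begin{proof}
Given an \textsc{Independent Set} instance $(G,\kappa)$, take $E(G)$ with all
vertices unregistered, and let $k=\ell=\kappa$. To have enough candidates,
register~$k$ unapproved ones, which are never picked before~$p$. By
Lemma~\ref{l:greedy}, adding a set~$S$ of at most~$\kappa$ vertices makes~$p$ lose
if and only if~$S$ is an independent $\kappa$-set.
\end{proof}

\subsection{Deleting Candidates}

\begin{theorem}\label{t:chernoff}
A rule with the Chernoff property is immune to DCDC: if the destructive goal
fails initially, it fails after every permitted deletion.
\end{theorem}
\begin{proof}
Let $c\in J$ belong to a winning committee. It cannot be deleted, so the Chernoff
property puts it in a winning committee of the restricted election.
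\end{proof}

\begin{theorem}\label{t:dcdc-sav}
For SAV and NSAV, DCDC is {\wbh} in~$\ell$, even if $|J|=1$.
\end{theorem}
\begin{proof}
Take an RBDS instance in which all red vertices have degree~$d$. Start with
candidates $R\cup B\cup\{p\}$ and $2(d+1)+\kappa$ unapproved candidates. Create a
vote $v_r=\{r\}\cup\Gamma(r)$ for each $r\in R$, and pad~$\{p\}$ to a vote~$v_p$
of size $d+1$. Give each member of $R\cup\{p\}$ a further~$|R|$ singleton votes.
Let $k=|R|$ and $\ell=\kappa$.

At least $2(d+1)$ candidates survive any permitted deletion, so the function~$f$
in~\eqref{e:sav} is positive and strictly decreasing on $[d+1]$. Candidates
outside $R\cup\{p\}$ have at most~$|R|$ approvals and cannot beat~$p$. Hence~$p$
loses exactly when every $r\in R$ survives and~$v_r$ has become smaller
than~$v_p$. This requires the deleted blue vertices to dominate~$R$, and deleting
just a dominating set achieves it.
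\end{proof}

\begin{theorem}\label{t:dcdc-seq}
Let $\omega(2)<2\omega(1)$. Then DCDC for {\seq} is {\wah} in $m-\ell$ and
in~$k$, even if $|J|=1$ and all votes have size at most two. It remains {\nph} if,
in addition, every candidate has at most three approvals.
\end{theorem}
\begin{proof}
Given an \textsc{Independent Set} instance $(G,\kappa)$, take $E(G)$ with
$k=\kappa$ and $\ell=|N|-\kappa$, so that $m-\ell=\kappa+1$. By
Lemma~\ref{l:greedy}, deleting all vertices outside an independent $\kappa$-set
makes~$p$ lose. Conversely, if~$p$ loses when the vertices in~$S$ survive, then
$I(S)$ is an independent set of size at least~$\kappa$. For the last claim, take
graphs of maximum degree three.
\end{proof}

\section{Concluding Remarks}

\subsection{Summary of Our Main Contribution}
We have reproved the classification of~\cite{Y23} directly from standard graph
problems. Two facts do most of the work for sequential rules. Candidates with the
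same supporters are picked in tie-breaking order, and when $\omega(2)<2\omega(1)$
the candidates picked before~$p$ in $E(G,d)$ form a greedy independent set. The
shorter proofs also need weaker hypotheses: the constructive results now depend
only on $\omega(1)$ and~$\omega(2)$.

\subsection{Future Research}
The condition $\omega(1)>0$ is necessary for Theorems~\ref{t:ccav}
and~\ref{t:ccdv} to cover $k=1$, since otherwise the first round ignores the
votes. Our arguments do not settle candidate control for nonlinear~$\omega$ with
$\omega(2)\ge2\omega(1)$. It would be useful to find an equally simple
replacement for Lemma~\ref{l:greedy} in that range.

\begin{thebibliography}{99}\small

\bibitem{Aziz} H.~Aziz, S.~Gaspers, J.~Gudmundsson, S.~Mackenzie, N.~Mattei, and
T.~Walsh. Computational aspects of multi-winner approval voting. In
\emph{AAMAS}, pages 107--115, 2015.

\bibitem{BTT} J.~Bartholdi III, C.~Tovey, and M.~Trick. How hard is it to control
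an election? \emph{Math. Comput. Modelling}, 16(8/9):27--40, 1992.

\bibitem{Bui} H.~V. Bui, M.~C. Chavrimootoo, K.~T. Le, and S.~M. Nguyen.
Approximating electoral control problems. arXiv:2509.19279, version of August
2026.

\bibitem{DF} R.~G. Downey and M.~R. Fellows. \emph{Fundamentals of Parameterized
Complexity}. Springer, 2013.

\bibitem{EF} G.~Erd\'elyi and M.~Fellows. Parameterized control complexity in
fallback voting. arXiv:1004.3659, 2010.

\bibitem{FHH} Z.~Fitzsimmons, Z.~R. Hassan, and E.~Hemaspaandra. On the
parallelizability of approval-based committee rules. arXiv:2501.15006, 2025.

\bibitem{GJS} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified
NP-complete graph problems. \emph{Theor. Comput. Sci.}, 1(3):237--267, 1976.

\bibitem{Gon} T.~F. Gonzalez. Clustering to minimize the maximum intercluster
distance. \emph{Theor. Comput. Sci.}, 38:293--306, 1985.

\bibitem{GNW} J.~Guo, R.~Niedermeier, and S.~Wernicke. Parameterized complexity
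of generalized vertex cover problems. In \emph{WADS}, pages 36--48, 2005.

\bibitem{HHR} E.~Hemaspaandra, L.~A. Hemaspaandra, and J.~Rothe. Anyone but him:
The complexity of precluding an alternative. \emph{Artif. Intell.},
171(5--6):255--285, 2007.

\bibitem{JF} {\L}.~Janeczko and P.~Faliszewski. Ties in multiwinner approval
voting. arXiv:2305.01769, 2023.

\bibitem{Liu} H.~Liu, H.~Feng, D.~Zhu, and J.~Luan. Parameterized computational
complexity of control problems in voting systems. \emph{Theor. Comput. Sci.},
410(27--29):2746--2753, 2009.

\bibitem{Meir} R.~Meir, A.~D. Procaccia, J.~S. Rosenschein, and A.~Zohar.
Complexity of strategic behavior in multi-winner elections. \emph{J. Artif.
Intell. Res.}, 33:149--178, 2008.

\bibitem{Y19} Y.~Yang. Complexity of manipulating and controlling approval-based
multiwinner voting. In \emph{IJCAI}, pages 637--643, 2019.

\bibitem{Y23} Y.~Yang. On the parameterized complexity of controlling
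approval-based multiwinner voting: Destructive model \& sequential rules.
arXiv:2304.11927, 2023.

\bibitem{Zech} V.~Zech, N.~Boehmer, E.~Elkind, and N.~Teh. Multiwinner temporal
voting with aversion to change. arXiv:2408.11017, 2024.

\end{thebibliography}
\end{document}
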